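\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\bigO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}

\title[Super envy-free cake cutting]{Super envy-free cake cutting:\\ cubic lower bounds and the role of\\ the smallest singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze showed that Webb's algorithm computes a super envy-free division between $n$ players with $\bigO(n^7/\sigma_n)$ queries, where $\sigma_n$ is the smallest singular value of a witness matrix. We ask what such a division really costs. For $n\geq 3$ and $\sigma\leq n^{-c_0}$, where $c_0$ is an absolute constant, we prove that the worst-case number of Robertson--Webb queries over the inputs with $\sigma_n\geq\sigma$ is
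$$\Theta\big(n^3\log(1/\sigma)\big),$$
for deterministic and for bounded-error randomized protocols. In Ch\`eze's full independence model, $\bigO(n^3\log n)$ queries suffice on average. If moreover the measures are uniform on each witness interval, then with high probability $(1/2+o(1))n^3$ queries are necessary and sufficient for protocols that never err on any input.

The worst-case lower bound comes from a secret sharing construction. It also shows that dividing a cake into $k\geq2$ parts that are equal up to $\varepsilon$ for $m\geq2$ players takes $\Theta(m^2k\log(1/\varepsilon))$ queries when $\varepsilon\leq(mk)^{-c_0}$, even if any number of cuts is allowed.
\end{abstract}

\maketitle

\section*{Introduction}

A cake $\cC=[0,1]$ is to be shared between $n\geq2$ players. Player $i$ values its subsets with a probability measure $\mu_i$, absolutely continuous with respect to the Lebesgue measure $\lambda$. A division is a partition of $\cC$ into parts $\cC_l$, each a finite union of intervals. Three notions of fairness appear in this article.
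\begin{itemize}
\item A division into $n$ parts is \emph{envy-free} if $\mu_i(\cC_i)\geq\mu_i(\cC_l)$ for all $i,l$.
\item It is \emph{super envy-free} if $\mu_i(\cC_i)>1/n>\mu_i(\cC_l)$ for all $i\neq l$.
\item A division into $k$ parts is \emph{$\varepsilon$ near-exact} if $|\mu_i(\cC_l)-1/k|<\varepsilon$ for all $i,l$. Here the number of parts may differ from the number of players. When they are equal, such a division is also called $\varepsilon$-perfect.
\end{itemize}

We work in the Robertson--Webb model \cite{RW}. The query $eval_i(x,y)$ returns $\mu_i([x,y])$. The query $cut_i(x,a)$ returns the smallest $y\geq x$ with $\mu_i([x,y])=a$, or $1$ if there is none. Only queries are counted. In particular, the final division may have any finite number of cuts, at any points.

Envy-free division has seen rapid progress. The first bounded protocol \cite{AM} was followed in 2026 by a single-exponential one \cite{YB}, by randomized polynomial ones \cite{MS,FH}, and by Aziz's deterministic protocol with $\bigO(n^6\log n)$ queries \cite{Aziz}. There is a lower bound in $\Omega(n^2)$ \cite{Pro,FH}.

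Before these polynomial protocols, Ch\`eze \cite{Cheze} had obtained a polynomial bound for random inputs. He considers the \emph{witness intervals} $W_j=[\frac{j-1}{n},\frac jn]$ and the \emph{witness matrix} $\cM=(m_{ij})=\big(\mu_i(W_j)\big)$, which is stochastic. When $\cM$ is non-singular he runs Webb's algorithm \cite{Webb}, and he bounds its cost by $\bigO\big(n^7/\sigma_n(\cM)\big)$, where $\sigma_n(\cM)\leq1$ is the smallest singular value. For a random $\cM$ and any $b>4$, the cost is then below $n^{7+b}$ with high probability. The expected cost is left open.

The recent protocols do not supersede this result, because Webb's algorithm gives more than they do: its output is super envy-free. Such a division exists exactly when the measures are linearly independent \cite{Barbanel}, and a non-singular witness matrix certifies this independence. On the negative side, Mehra and Psomas \cite{MP} proved that super envy-freeness, defined with non-strict inequalities, has no protocol whose cost is bounded in terms of $n$ alone. This suggests the following question.\\

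\emph{How many queries does it take to turn a witness of linear independence into a super envy-free division, in terms of $n$ and $\sigma_n(\cM)$, and for a random witness matrix?}\\

For the second half of the question we use the two models of \cite{Cheze}. In both, $m_{ij}=X_{ij}/S_i$, where $S_i=\sum_jX_{ij}$ and the $X_{ij}$ are independent.\\

\emph{$H_1$ (full independence): the $X_{ij}$ are exponential variables with mean $1$.}\\

\emph{$H_2(\varepsilon)$ (smoothed model): $X_{ij}=a_{ij}+\varepsilon_{ij}$, where $(a_{ij})$ is a fixed stochastic matrix with entries larger than $\varepsilon$, and $\varepsilon_{ij}$ is uniform on $(-\varepsilon,\varepsilon)$.}\\

In \cite{Cheze} the noise is any centered variable bounded by $\varepsilon$. Some non-degeneracy is needed for an upper bound, and we have chosen the uniform law. Neither hypothesis says how $\mu_i$ is distributed inside $W_j$. The simplest possibility is the constant density $nm_{ij}$, and we call the resulting measures the \emph{step measures} of $\cM$.

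We write $C(\mu_1,\ldots,\mu_n)$ for the number of queries of the deterministic algorithm of Section~\ref{sec:algo}. Its output is super envy-free whenever $\det\cM\neq0$. We compare it with protocols that know $\cM$ in advance and are allowed to fail.

\begin{Def}
For a stochastic matrix $\cM$, let $Q(\cM)$ be the least $Q\leq\infty$ such that some randomized protocol, making at most $Q$ queries, returns a super envy-free division with probability at least $1/2$ on every input with witness matrix $\cM$.
\end{Def}

In the following theorems $c$, $c'$, $c_0$ and the implied constants are positive and absolute.

\begin{Thm}\label{thm:sigma}
If $\det\cM\neq0$, then $C(\mu_1,\ldots,\mu_n)=\bigO\big(n^3\log(n/\sigma_n(\cM))\big)$. Conversely, for all $n\geq3$ and $0<\sigma\leq n^{-c_0}$ there is a stochastic matrix $\cM$ such that
$$\sigma_n(\cM)\geq\sigma\quad\text{and}\quad Q(\cM)\geq c\,n^3\log(1/\sigma).$$
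\end{Thm}

\begin{Thm}\label{thm:H1}
Assume $H_1$.
\begin{enumerate}
\item Whatever the measures are inside the witness intervals, we have $\EE\,C(\mu_1,\ldots,\mu_n)=\bigO(n^3\log n)$, and for all $b\geq1$,
$$\PP\big(C(\mu_1,\ldots,\mu_n)\geq c'b\,n^3\log n\big)\leq n^{-b}.$$
\item On the step measures of $\cM$, the algorithm almost surely makes at most $n^3/2+n^2$ queries and at most $n^2$ cuts.
\item With probability tending to $1$, the matrix $\cM$ has the following two properties. Every super envy-free division for its step measures has at least $(1-o(1))n^2$ cuts. Every protocol that never errs on inputs with witness matrix $\cM$ makes at least $(1/2-o(1))n^3$ queries on its step measures.
\end{enumerate}
\end{Thm}

In (3) the protocol may be randomized, provided that no outcome of its coins leads to a wrong division.

\begin{Thm}\label{thm:H2}
Assume $H_2(\varepsilon)$. Then $\EE\,C(\mu_1,\ldots,\mu_n)=\bigO(n^3\log(1/\varepsilon))$. Conversely, for all $n\geq3$ and $0<\varepsilon\leq n^{-c_0}$, the matrix $(a_{ij})$ can be chosen so that $Q(\cM)\geq c\,n^3\log(1/\varepsilon)$ for every outcome of the noise.
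\end{Thm}

The expensive step of Webb's algorithm is near-exact division. We also determine the complexity of this problem, for equal ratios.

\begin{Thm}\label{thm:exact}
Let $m,k\geq2$ and $0<\varepsilon\leq(mk)^{-c_0}$. Computing an $\varepsilon$ near-exact division into $k$ parts for $m$ players takes $\Theta\big(m^2k\log(1/\varepsilon)\big)$ queries in the worst case. This holds for deterministic protocols and for randomized protocols with success probability $1/2$.
\end{Thm}

The lower bounds are the main contribution. Their proofs use only the non-strict form of super envy-freeness. The logarithmic upper bounds rest on a known rounding method, due to Alon and Graur \cite{AG} and adapted to Robertson--Webb queries by Aziz \cite{Aziz}. For near-exact division, the closest earlier lower bounds that we know concern the dependence on $\varepsilon$ alone. Procaccia and Wang \cite{PW} prove $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for $\varepsilon$-equitable, hence for $\varepsilon$-perfect, divisions. Br\^anzei and Nisan \cite{BN} prove $\Omega(\log(1/\varepsilon))$ for two players and the minimum number of cuts.\\

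\noindent\textbf{Examples:}\\
$\bullet$ If $\sigma_n(\cM)\geq2^{-n}$, the bound of \cite{Cheze} is $\bigO(n^72^n)$. The true worst case is $\Theta(n^4)$.\\
$\bullet$ If $\varepsilon=n^{-b}$ for a large constant $b$, an $\varepsilon$-perfect division costs $\Theta(n^3\log n)$ queries.\\

\noindent\textbf{Strategy of the proofs and structure of the paper}\\
Each factor of $n^3\log(1/\sigma)$ has a simple meaning. We hide about $n^2$ small intervals in the cake, all of which must be cut. Locating one of them takes about $\log(1/\sigma)$ steps of binary search. The outcome of each step is a secret shared between the players, so that a constant fraction of them must be asked before it is revealed.

Section~\ref{sec:algo} gives the algorithm. In Section~\ref{sec:analysis} we analyze it and reduce the lower bounds to three propositions. The first two are proved in Section~\ref{sec:secret}, with the construction just described. The third concerns random matrices and is proved in Section~\ref{sec:random}. Throughout, $\one$ is the all-ones vector and $\cE$ is the $n\times n$ all-ones matrix.

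\section{The algorithm}\label{sec:algo}

\subsection{Rounding a fractional division}
The next lemma is the method of \cite{AG}, with the weighted medians of \cite{Aziz}. We include the proof because we need the number of queries.

\begin{Lem}\label{lem:round}
Suppose that the cake is partitioned into finitely many intervals whose values for $m$ players are known. For each such interval $I$, let $x_{I1},\ldots,x_{Ik}\geq0$ have sum $1$. For $0<\varepsilon<1$, one can compute, with at most $2m^2k\lceil\log_{4/3}(m^2k/\varepsilon)\rceil$ queries, a division such that
$$\Big|\mu_i(\cC_l)-\sum_Ix_{Il}\,\mu_i(I)\Big|<\varepsilon\quad\text{for all }i,l.$$
\end{Lem}

\begin{proof}
Call $w(I)=\sum_i\mu_i(I)\leq m$ the weight of $I$. We use two operations on the intervals that are not yet allocated.

\emph{Reduction.} Suppose that $B$ intervals remain. Consider the non-negative arrays $(x_{Il})$ with row sums $1$ that give the current values to all the sums $\sum_Ix_{Il}\mu_i(I)$. They form a non-empty polytope defined by $B+m(k-1)$ equations, since those with $l=k$ are redundant. Move to a vertex. It has at most $B+m(k-1)$ non-zero coordinates, so all but at most $m(k-1)$ intervals have some $x_{Il}=1$. Allocate each of these intervals to the corresponding part. No query is used.

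\emph{Splitting.} For each remaining $I=[x,y]$, ask $z_i=cut_i(x,\mu_i(I)/2)$ for all $i$. Let $z$ be a median of the $z_i$ for the weights $\mu_i(I)$. The players with $z_i\leq z$ carry at least half of $w(I)$, and each has at least half of her value in $[x,z]$. Hence $w([x,z])\geq w(I)/4$, and in the same way $w([z,y])\geq w(I)/4$. Ask every player to evaluate $[x,z]$. Replace $I$ by $[x,z]$ and $[z,y]$, both with the fractions of $I$. This costs $2m$ queries per interval.

Perform one reduction, then $r=\lceil\log_{4/3}(m^2k/\varepsilon)\rceil$ rounds of splitting and reduction. Both operations preserve the total value, allocated or fractional, that each part has for each player. Fewer than $mk$ intervals remain, each of weight at most $m(3/4)^r$. Their total weight is less than $\varepsilon$, and we allocate them arbitrarily.
\end{proof}

\subsection{A super envy-free algorithm}
Step 2 below is Webb's choice of ratios, with a convenient margin. Step 3 tries the division that would be correct for step measures.\\

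\noindent\texttt{Super envy-free division algorithm}\\
\texttt{Inputs:} Query access to $\mu_1,\ldots,\mu_n$.\\
\texttt{Outputs:} An envy-free division, which is super envy-free if $\det\cM\neq0$.
\begin{enumerate}
\item Obtain $\cM$ with $n^2$ evaluations. If $\det\cM=0$, run any envy-free protocol and stop.
\item Set $\sigma:=\sigma_n(\cM)$ and $\cR=(r_{jl}):=\frac1n\cE+\frac\sigma n\cM^{-1}\big(\mathrm{Id}-\frac1n\cE\big)$.
\item Cut each $W_j$ into $n$ intervals, the one with label $l$ having length $r_{jl}/n$. Place the labels in increasing order if $j$ is odd and in decreasing order if $j$ is even. Let $\cC_l$ be the union of the intervals with label $l$. Determine all the $\mu_i(\cC_l)$. If this division is super envy-free, return it.
\item Otherwise, return the division given by Lemma~\ref{lem:round} for the intervals $W_j$, the fractions $r_{jl}$ and $\varepsilon=\sigma/n^2$.
\end{enumerate}

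\begin{Lem}\label{lem:algo}
If $\det\cM\neq0$, the output is super envy-free and
$$C(\mu_1,\ldots,\mu_n)\leq n^2+\frac{n^3}2+2n^3\big\lceil\log_{4/3}\big(n^5/\sigma_n(\cM)\big)\big\rceil.$$
On the step measures of $\cM$, the algorithm stops at Step 3, after at most $n^2+n^3/2$ queries.
\end{Lem}

\begin{proof}
The matrix $\cM^{-1}(\mathrm{Id}-\cE/n)$ has operator norm at most $1/\sigma$ and vanishes on $\one$. Thus $\cR$ is stochastic. Since $\cM\cE=\cE$, the off-diagonal entries of $\cM\cR$ equal $1/n-\sigma/n^2$. Therefore Step 4 gives $\mu_i(\cC_l)<1/n$ for all $l\neq i$, which forces $\mu_i(\cC_i)>1/n$. For step measures, the division of Step 3 satisfies $\mu_i(\cC_l)=(\cM\cR)_{il}$ and is accepted.

It remains to count the queries of Step 3. Group the witness intervals as $W_1\cup W_2$, $W_3\cup W_4$, and so on, leaving $W_n$ alone if $n$ is odd. In each group, the pieces with label at least $l$ form one interval. Evaluating these intervals for $l=2,\ldots,n$ gives all the $\mu_i(\cC_l)$ by subtraction. This takes $n(n-1)\lceil n/2\rceil\leq n^3/2$ queries.
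\end{proof}

\section{Complexity analysis}\label{sec:analysis}

\subsection{The smallest singular value}
Only the logarithm of $\sigma_n(\cM)$ matters now, so a standard crude estimate is enough. We write $\cX=(X_{ij})$.

\begin{Lem}\label{lem:sing}
Set $D=1$ under $H_1$ and $D=1/(2\varepsilon)$ under $H_2(\varepsilon)$. For all $t>0$,
$$\PP\big(\sigma_n(\cM)\leq t\big)\leq3Dn^2\sqrt t.$$
Consequently $\EE\ln(1/\sigma_n(\cM))\leq2\ln(3Dn^2)+2$.
\end{Lem}

\begin{proof}
The $X_{ij}$ are positive, with means at most $1$ and densities at most $D$, and $D\geq1$. Let $d_i$ be the distance from the $i$-th row of $\cX$ to the span of the others. Condition on the other rows and take a unit vector orthogonal to them. One of its coordinates has modulus at least $n^{-1/2}$, so its scalar product with the $i$-th row has density at most $D\sqrt n$. Hence $\PP(d_i\leq s\sqrt n)\leq2Dns$.

The columns of $\cX^{-1}$ have norms $1/d_i$, so $\sigma_n(\cX)\geq\min_id_i/\sqrt n$. This gives $\PP(\sigma_n(\cX)\leq\sqrt t)\leq2Dn^2\sqrt t$. By Markov's inequality, $\PP(\max_iS_i\geq1/\sqrt t)\leq n^2\sqrt t$. The first claim follows from $\sigma_n(\cM)\geq\sigma_n(\cX)/\max_iS_i$, and the second by integration.
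\end{proof}

\subsection{Proofs of the theorems}
The next two sections establish the following statements, where $c_1$ is an absolute constant.

\begin{Prop}\label{prop:exact}
Let $m,k\geq2$ and $0<\varepsilon\leq(mk)^{-c_1}$. A randomized protocol that finds, for every $m$ measures, an $\varepsilon$ near-exact division into $k$ parts with probability at least $1/2$ makes $\Omega(m^2k\log(1/\varepsilon))$ queries in the worst case.
\end{Prop}

\begin{Prop}\label{prop:hard}
Let $n\geq3$ and $0<\tau\leq n^{-c_1}$. There is a stochastic matrix $(a_{ij})$, with entries at least $1/(2n)$, such that $Q(\cM)=\Omega(n^3\log(1/\tau))$ for every stochastic matrix $\cM$ with $\max_{i,j}|m_{ij}-a_{ij}|\leq\tau$.
\end{Prop}

\begin{Prop}\label{prop:random}
Assume $H_1$ and fix $0<\alpha<1/5$. With probability tending to $1$, every super envy-free division for the step measures of $\cM$ has at least $(1-3\alpha)n^2$ cuts, and every protocol that never errs on inputs with witness matrix $\cM$ makes at least $(1-5\alpha)n^3/2$ queries on these measures.
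\end{Prop}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, apply Lemma~\ref{lem:round} to the single interval $[0,1]$ with fractions $1/k$. The lower bound is Proposition~\ref{prop:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H1}]
Parts (1) and (2) follow from Lemmas~\ref{lem:algo} and~\ref{lem:sing}, with $t=n^{-2b-8}$ for the tail estimate. Part (3) follows from Proposition~\ref{prop:random}, as $\alpha$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H2}]
The hypothesis forces $\varepsilon<1/n$, so the upper bound follows from Lemmas~\ref{lem:algo} and~\ref{lem:sing}. For the converse, take $(a_{ij})$ from Proposition~\ref{prop:hard} with $\tau=\sqrt\varepsilon$. If $c_0$ is large enough, then $a_{ij}>\varepsilon$, and every outcome of the noise satisfies
$$|m_{ij}-a_{ij}|=\frac{|\varepsilon_{ij}-a_{ij}(S_i-1)|}{S_i}\leq\frac{(n+1)\varepsilon}{1-n\varepsilon}\leq\tau.$$
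Thus $Q(\cM)=\Omega(n^3\log(1/\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
The upper bound is Lemma~\ref{lem:algo}. For the converse, enlarge $c_0$ and apply the lower bound of Theorem~\ref{thm:H2} with $\varepsilon=\sigma^{1/4}$. By Lemma~\ref{lem:sing}, $\PP(\sigma_n(\cM)\leq\sigma)\leq\frac32n^2\sigma^{1/4}<1$. Some outcome of the noise therefore gives the required matrix.
\end{proof}

\section{A lower bound by secret sharing}\label{sec:secret}

In this section we prove Propositions~\ref{prop:exact} and~\ref{prop:hard}. Fix $m,k\geq2$.

\subsection{Signal and noise}
We need two orthogonal subspaces of $\RR^m$. The first will carry a signal. The second will carry a noise that hides the signal from any small set of coordinates. This is a real analogue of linear secret sharing \cite{Shamir}. We obtain the subspaces from a theorem of Kashin \cite{Kashin}.

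\begin{Thm}[Kashin]
There is a constant $\kappa\in(0,1]$ such that every $\RR^m$ has a subspace $E$ of dimension at least $3m/4$ on which $\|x\|_1\geq\kappa\sqrt m\,\|x\|_2$.
\end{Thm}

Set $\beta=\kappa/12$ and $q=\lfloor\beta^2m\rfloor$, so that $\beta^2m<q+1\leq m$.

\begin{Lem}\label{lem:spaces}
There is an orthogonal decomposition $\RR^m=\RR\one\oplus U\oplus V$ with $d:=\dim U\geq m/4$ and the following property. If $\Pi$ is the orthogonal projection onto $V$ and $y$ has at most $q$ non-zero coordinates, then $\|\Pi y\|_2\geq\beta\|y\|_2$.
\end{Lem}

\begin{proof}
Take $U=E\cap\one^\perp$, of dimension at least $3m/4-1\geq m/4$. Let $w=u+t\one$ with $u\in U$. The coordinates of $w$ have sum $mt$, so $m|t|\leq\|w\|_1$ and $\|u\|_1\leq2\|w\|_1$. Hence
$$\sqrt m\,\|w\|_2\leq\frac{\|u\|_1}{\kappa}+m|t|\leq\frac{3\|w\|_1}{\kappa}=\frac{\|w\|_1}{4\beta}.$$
Now let $y$ be a unit vector with at most $q$ non-zero coordinates, and set $\rho=\|\Pi y\|_2$. The vector $w=y-\Pi y$ satisfies $\|w\|_2\geq1-\rho$ and $\|w\|_1\leq\sqrt q+\rho\sqrt m$. Thus $4\beta(1-\rho)\leq\beta+\rho$, which gives $\rho\geq\beta$.
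\end{proof}

\subsection{The random measures}
Let $N\geq N_0m^4$ be an integer, where $N_0$ is a large absolute constant. Set
$$p=\lfloor k/2\rfloor,\qquad T=pd,\qquad K=kdN,\qquad h=1/K.$$
The intervals $((j-1)h,jh]$, $1\leq j\leq K$, are called \emph{cells}. We group them into $kd$ \emph{blocks} of $N$ consecutive cells. Let $u_1,\ldots,u_d$ be an orthonormal basis of $U$, and let $s_1,\ldots,s_T$ be a list in which each $u_a$ appears $p$ times. We make the following independent random choices.
\begin{itemize}
\item For each $t\leq T$, choose a uniform cell of the $t$-th block and denote its index by $J_t$. This cell is called \emph{special}, of type $s_t$.
\item For each $0\leq j\leq K$ not divisible by $N$, choose a standard Gaussian vector $G_j$ of $V$. When $N$ divides $j$, set $G_j=0$.
\end{itemize}
Writing $[j\geq J_t]\in\{0,1\}$ for the indicator, we define
\begin{equation}\label{eq:Y}
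Y_j=jh\,\one+h^2G_j+h^3\sum_{t=1}^T\big([j\geq J_t]-jh\big)s_t\in\RR^m.
\end{equation}
Then $Y_0=0$ and $Y_K=\one$. Moreover, $Y_j$ is not random when $N$ divides $j$.

Let $\cG$ be the event that $\|G_j\|_\infty\leq1/(16h)$ for all $j$. By Chebyshev's inequality, it fails with probability at most $256Kmh^2\leq256m/N\leq1/10$. Since $Th\leq1/N$, on $\cG$ we have
\begin{equation}\label{eq:close}
\|Y_j-jh\,\one\|_\infty\leq h/8\quad\text{for all }j.
\end{equation}
On $\cG$, for $1\leq i\leq m$, let $\nu_i$ be the measure with constant density on each cell such that $\nu_i([0,jh])=Y_{j,i}$. It is a probability measure with density in $[3/4,5/4]$. Its values on the blocks are not random. As $U$ and $V$ are orthogonal to $\one$, the mean of $\nu_1,\ldots,\nu_m$ is $\nu_0:=\lambda$.

The next lemma explains why the special cells must be cut. For a Borel set $B$, let $\theta_a(B)$ be the sum of $\lambda(B\cap I)/h$ over the $p$ special cells $I$ of type $u_a$.

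\begin{Lem}\label{lem:split}
Suppose that $\cG$ holds and that $|\nu_i(B)-1/k|\leq h^4$ for $1\leq i\leq m$. Then $1/6\leq\theta_a(B)\leq2/3$ for all $a$. In particular, $B$ contains no special cell.
\end{Lem}

\begin{proof}
Write $\nu(B)=(\nu_1(B),\ldots,\nu_m(B))$. The vector $u_a$ is orthogonal to $\one$ and to all the $G_j$, so \eqref{eq:Y} gives
$$\big\langle u_a,\nu(B)-\one/k\big\rangle=h^3\big(\theta_a(B)-p\lambda(B)\big).$$
The left side has modulus at most $\sqrt m\,h^4$. By averaging, $|\lambda(B)-1/k|\leq h^4$. Therefore $|\theta_a(B)-p/k|\leq\sqrt m\,h+ph^4\leq1/6$. We conclude with $1/3\leq p/k\leq1/2$.
\end{proof}

\subsection{The special cells are hard to find}
We first study a simpler game, in which a \emph{reading} reveals one number $Y_{j,i}$. Set
$$R=\tfrac18(q+1)\,T\log_2N.$$

\begin{Lem}\label{lem:game}
Suppose that an adaptive randomized procedure makes at most $R$ readings and then names at most $R$ cells. The probability that it names at least $T/4$ special cells is at most $1/10$.
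\end{Lem}

\begin{proof}
We may suppose that no number is read twice and that $Y_j$ is never read when $N$ divides $j$. Let $(t-1)N<j<tN$. All the indicators in \eqref{eq:Y} are known in advance, except $b_j=[j\geq J_t]$. So reading a coordinate of $Y_j$ amounts to reading the same coordinate of
$$Z_j=G_j+h\,b_js_t,$$
where the last term is $0$ if $t>T$. Given $J=(J_1,\ldots,J_T)$, the $Z_j$ are independent Gaussian vectors.

\emph{The law of an answer.} Suppose that the procedure asks for $Z_{j,i}$, and let $S$ be the set of coordinates of $Z_j$ that it has already read. By Gaussian regression there is a vector $y=e_i-\sum_{i'\in S}\gamma_{i'}e_{i'}$, depending only on $i$ and $S$, such that $\langle y,G_j\rangle$ is independent of $(G_{j,i'})_{i'\in S}$. Each reading is chosen from the earlier answers and from independent coins. Hence, given $J$ and the past, the answer has the law of
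\begin{equation}\label{eq:answer}
\sum_{i'\in S}\gamma_{i'}Z_{j,i'}+h\,b_j\langle y,s_t\rangle+\|\Pi y\|_2\,\xi,
\end{equation}
where $\xi$ is a fresh standard normal variable.

\emph{A modified game.} Generate the answers with \eqref{eq:answer}, but omit the middle term whenever $|S|<q$. In that case $y$ has at most $q$ non-zero coordinates. The omitted term has modulus at most $h\|y\|_2$, while the standard deviation is at least $\beta\|y\|_2$ by Lemma~\ref{lem:spaces}. So the law of the answer changes by at most $h/\beta$ in total variation. Coupling the answers one at a time, we see that the two games differ with probability at most
$$\frac{Rh}{\beta}\leq\frac{m\log_2N}{\beta N}\leq\frac1{20}.$$

\emph{Counting.} In the modified game, fix the coins of the procedure and all the variables $\xi$. They are independent of $J$. The run now depends on $J$ only through the bits $b_j$, and $b_j$ is consulted only if $Z_j$ is read at least $q+1$ times. The run is therefore described by a binary decision tree of depth at most $R/(q+1)$. So there are at most $N^{T/8}$ possible sets of named cells.

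Let $r=\lceil T/4\rceil$. Any $r$ given cells are all special with probability at most $N^{-r}$. Thus a fixed set of at most $R$ cells contains $r$ special cells with probability at most
$$\Big(\frac{eR}{rN}\Big)^r\leq\Big(\frac{2m\log_2N}{N}\Big)^r.$$
Since $N^{T/8}\leq N^{r/2}$, a union bound over the possible sets shows that the procedure succeeds in the modified game with probability at most $(2m\log_2N/\sqrt N)^r$. As $N\geq N_0m^4$, this is at most $1/20$ when $N_0$ is large enough.
\end{proof}

\subsection{From readings to queries}
Consider now any number of players. On $\cG$, player $i$ receives the measure
\begin{equation}\label{eq:mu}
\mu_i=\nu_{\pi(i)}+f_i\,\lambda,
\end{equation}
where $\pi(i)\in\{0,\ldots,m\}$ and the function $f_i$ are not random, $\int_0^1f_i=0$ and $|f_i|\leq h/8$. These are probability measures with positive densities.

Let ``fair'' denote any condition on a division that depends only on the values of its parts for the players. To deal with cuts made without queries, we concentrate mass near a random point, an idea also used in \cite{FH}.

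\begin{Lem}\label{lem:core}
Suppose that, whenever $\cG$ holds, no fair division for the measures \eqref{eq:mu} has a part containing a special cell. Then every randomized protocol that makes at most $\beta^2m^2k\log_2N/480$ queries fails to return a fair division, with probability greater than $1/2$, on some input. This input has the same values on the blocks as the measures \eqref{eq:mu}.
\end{Lem}

\begin{proof}
Since $q+1>\beta^2m$, $d\geq m/4$ and $p\geq k/3$, the protocol makes at most $R/5$ queries. We first simulate its run on $(\mu_i)$ by readings.

Let $F_i$ be the distribution function of $\mu_i$. On a given cell, $F_i$ is determined by at most two readings. Thus an evaluation costs at most four readings. For $cut_i(x,a)$, two readings give $v=F_i(x)+a$. If $v>1$ the answer is $1$. Otherwise it is the solution $y$ of $F_i(y)=v$. By \eqref{eq:close} and \eqref{eq:mu} we have $|F_i(y)-y|\leq h/4$, so $y$ lies in $[v-h/4,v+h/4]$. Three more readings determine $F_i$ on this interval. Hence, on $\cG$, the run is simulated with at most $R$ readings. We stop the simulation if it reads a value that contradicts \eqref{eq:close}.

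Say that a query \emph{touches} the cells that contain its points $x$ and $y$. There are at most two of them. Apply Lemma~\ref{lem:game} to the procedure that names the touched cells. With probability at least $4/5$, the event $\cG$ holds and fewer than $T/4$ special cells are touched.

Now choose, independently of the run, a uniform special cell $I$ and a uniform point $z\in I$. With probability at least $3/5$, the event $\cG$ holds and $I$ is not touched. Fix $\omega\in(0,1)$. Define $\Phi(x)=z+\omega(x-z)$ on $I$ and $\Phi(x)=x$ elsewhere. Let $\mu_i^*$ be the image of $\mu_i$ under $\Phi$. It is absolutely continuous, and it has the same density and the same distribution function as $\mu_i$ outside $I$. If $I$ is not touched, the run on $(\mu_i^*)$ with the same coins therefore receives the same answers and returns the same division $(\cC_l)$.

This division has finitely many cuts and does not depend on the position of $z$ in $I$. So the probability that $\Phi(I)$ contains one of its cuts tends to $0$ with $\omega$. Fix $\omega$ such that this probability is less than $1/10$. If $\Phi(I)$ contains no cut, then one part of the division $(\Phi^{-1}(\cC_l))$ contains $I$, so that division is not fair for $(\mu_i)$. As $\mu_i^*(\cC_l)=\mu_i(\Phi^{-1}(\cC_l))$, the division $(\cC_l)$ is not fair for $(\mu_i^*)$.

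Thus, with probability greater than $1/2$, the event $\cG$ holds and the protocol fails on $(\mu_i^*)$. Averaging gives a fixed input with the required property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Take $N=\lfloor\varepsilon^{-1/5}\rfloor$ and $\mu_i=\nu_i$ for $1\leq i\leq m$. If $c_1$ is large enough, then $N\geq N_0m^4$ and $h^4\geq\varepsilon^{4/5}(mk)^{-4}\geq\varepsilon$. By Lemma~\ref{lem:split}, no part of an $\varepsilon$ near-exact division contains a special cell. Lemma~\ref{lem:core} gives the result.
\end{proof}

To pass to super envy-freeness, we use players whose measures are almost linearly dependent. A reduction from exact division is also the source of the unboundedness result of \cite{MP}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take $k=n$, $m=\max(2,\lfloor n/2\rfloor)$ and $N=\lfloor\tau^{-1/5}\rfloor$. If $c_1$ is large enough, then $N\geq N_0m^4$ and $h^4\geq\tau^{4/5}n^{-8}\geq n^2\tau$.

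For $n\geq4$, choose $\pi:\{1,\ldots,n\}\to\{1,\ldots,m\}$ taking each value at least twice. For $n=3$, set $\pi(1)=1$, $\pi(2)=2$ and $\pi(3)=0$. Each $W_j$ is a union of $d$ blocks, so $a_{ij}:=\nu_{\pi(i)}(W_j)$ is not random, and $a_{ij}\geq3/(4n)$.

Given $\cM$, set $f_i=n(m_{ij}-a_{ij})$ on $W_j$. Then $|f_i|\leq n\tau\leq h/8$, and the measures \eqref{eq:mu} have witness matrix $\cM$. So does every input with the same values on the blocks. It remains to check the hypothesis of Lemma~\ref{lem:core}. Let $(\cC_l)$ be super envy-free for $(\mu_i)$, and note that $\mu_i$ and $\nu_{\pi(i)}$ differ by at most $n\tau$ on every set.

Suppose that $n\geq4$. For each $1\leq i'\leq m$ and each $l$, there is a player $i\neq l$ with $\pi(i)=i'$. Hence $\nu_{i'}(\cC_l)\leq1/n+n\tau$. These $n$ numbers have sum $1$, so $|\nu_{i'}(\cC_l)-1/n|\leq n^2\tau\leq h^4$. By Lemma~\ref{lem:split}, no part contains a special cell.

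Suppose that $n=3$. Then $d=p=1$, and there is a single special cell. The numbers $\nu_1(\cC_3)$ and $\nu_2(\cC_3)$ are at most $1/3+3\tau$, and their mean $\nu_0(\cC_3)$ is at least $1/3-3\tau$. So both are within $9\tau\leq h^4$ of $1/3$. By Lemma~\ref{lem:split}, $\cC_3$ covers between $1/6$ and $2/3$ of the special cell. Again no part contains it.
\end{proof}

\section{A lower bound for random witness matrices}\label{sec:random}

In this section we prove Proposition~\ref{prop:random}. We show that almost every part must take a non-negligible piece of almost every witness interval. Then we show that the players must be asked about almost all these pieces.

\subsection{Estimates for the random matrix}
We use two known facts. First, if an $n\times n$ matrix has independent entries with a fixed law of mean $0$, variance $1$ and finite fourth moment, then its operator norm divided by $\sqrt n$ tends to $2$ in probability \cite{YBK}. Second, a log-concave density on $\RR$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LV}. Property (d) below is proved by a net argument, in the spirit of the no-gaps delocalization of Rudelson and Vershynin \cite{RV}.

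\begin{Lem}\label{lem:typical}
Assume $H_1$ and set $\gamma=200^{-1/\alpha}$. With probability tending to $1$:
\begin{enumerate}
\item[(a)] $n/2\leq S_i\leq2n$ and $X_{ij}\leq3\ln n$ for all $i,j$;
\item[(b)] each row of $\cX$ has at most $2\alpha n$ entries smaller than $\alpha$;
\item[(c)] $\|(\cX-\cE)y\|_1\leq3n\|y\|_2$ for all $y\in\RR^n$;
\item[(d)] $\|\cX z\|_1\geq\gamma n\|z\|_2$ for all $z\in\RR^n$ having at least $\alpha n$ equal coordinates.
\end{enumerate}
\end{Lem}

\begin{proof}
Properties (a) and (b) follow from Chernoff bounds and union bounds, since $\PP(X_{ij}>3\ln n)=n^{-3}$ and $\PP(X_{ij}<\alpha)\leq\alpha$. Property (c) follows from $\|\cX-\cE\|_2\leq3\sqrt n$.

For a fixed unit vector $z$, the coordinates of $\cX z$ are independent and log-concave, with variance $1$. So the density of $\cX z$ is at most $1$, and the volume of the $\ell_1$ ball gives
$$\PP\big(\|\cX z\|_1\leq5\gamma n\big)\leq\frac{(10\gamma n)^n}{n!}\leq(10e\gamma)^n.$$

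Fix a set of $\lceil\alpha n\rceil$ coordinates. The vectors that are constant on it form a space of dimension at most $(1-\alpha)n+1$. Cut the unit sphere of this space into at most $3\sqrt n/\gamma$ slices, on each of which $\langle z,\one\rangle$ varies by at most $\gamma$. In each slice take a maximal $\gamma$-separated set. It has at most $(3/\gamma)^{(1-\alpha)n+1}$ points. Do this for each of the at most $2^n$ sets of coordinates. The probability that some chosen point $z'$ satisfies $\|\cX z'\|_1\leq5\gamma n$ is at most
$$\sqrt n\,(3/\gamma)^2\,(60e\gamma^\alpha)^n,$$
which tends to $0$ because $60e<200$.

Suppose that no chosen point does, and that (c) holds. For a unit vector $z$ as in (d), there is a chosen point $z'$ with $\|z-z'\|_2\leq\gamma$ and $|\langle z-z',\one\rangle|\leq\gamma$. Then $\|\cX(z-z')\|_1\leq3\gamma n+\gamma n$, so $\|\cX z\|_1\geq\gamma n$.
\end{proof}

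From now on we suppose that (a)--(d) hold and that $n$ is large in terms of $\alpha$. The $\mu_i$ are the step measures of $\cM$.

\subsection{The number of cuts}
Let $(\cC_l)$ be a super envy-free division and set $r_{jl}=n\lambda(W_j\cap\cC_l)$. The matrix $\cR=(r_{jl})$ is stochastic and $\mu_i(\cC_l)=(\cM\cR)_{il}$. By (a),
\begin{equation}\label{eq:welfare}
\sum_i\mu_i(\cC_i)=\sum_{i,j}m_{ij}r_{ji}\leq n\max_{i,j}m_{ij}\leq6\ln n.
\end{equation}
Set $\delta=\gamma\sqrt\alpha/8$. We call the pair $(j,l)$ \emph{thin} if $r_{jl}<\delta/n$, and \emph{thick} otherwise.

\begin{Lem}\label{lem:thick}
At most $2\alpha n^2$ pairs are thin.
\end{Lem}

\begin{proof}
The matrix $\mathcal L=\cM(\cR-\cE/n)$ has entries $\mu_i(\cC_l)-1/n$. Its rows have sum $0$ and its off-diagonal entries are non-positive. By \eqref{eq:welfare},
\begin{equation}\label{eq:L}
\sum_{i,l}|\mathcal L_{il}|=2\sum_i\mathcal L_{ii}\leq12\ln n.
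\end{equation}
Call $l$ bad if $(j,l)$ is thin for at least $\alpha n$ indices $j$. For a bad $l$, let $z$ be the $l$-th column of $\cR-\cE/n$. Define $z'$ by replacing the coordinates of $z$ at the thin pairs by their mean. This mean is at most $-1/(2n)$, so $\|z'\|_2\geq\frac12\sqrt{\alpha/n}$. Moreover, $\cE(z-z')=0$ and $\|z-z'\|_2\leq\delta/\sqrt n$. By (c) and (d),
$$\|\cX z\|_1\geq\tfrac12\gamma\sqrt{\alpha n}-3\delta\sqrt n=\delta\sqrt n.$$
By (a), the $l$-th column of $\mathcal L$ then satisfies $\|\cM z\|_1\geq\delta/(2\sqrt n)$. By \eqref{eq:L}, there are at most $24\sqrt n\ln n/\delta\leq\alpha n$ bad indices. They account for at most $\alpha n^2$ thin pairs, and so do the other indices.
\end{proof}

A witness interval with $t$ thick pairs contains at least $t-1$ cuts in its interior. The division therefore has at least $(1-2\alpha)n^2-n\geq(1-3\alpha)n^2$ cuts. This is the first assertion of Proposition~\ref{prop:random}.

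\subsection{The number of queries}
Consider a protocol that never errs on inputs with witness matrix $\cM$. Fix one of its runs on the step measures, with output $(\cC_l)$, and let $q_i$ be the number of queries addressed to player $i$. The points that occur in these queries and in the answers to her cut queries, together with the points $j/n$, divide the cake into at most $2q_i+n$ intervals. We call them the \emph{gaps} of player $i$. Two sets \emph{meet} if their intersection has positive length. A gap is \emph{mixed} if it meets at least two parts $\cC_l$ with $l\neq i$.

As in Procaccia's lower bound \cite{Pro}, we use the fact that the protocol cannot know where the mass lies inside a gap.

\begin{Lem}\label{lem:mixed}
The mixed gaps of player $i$ have total $\mu_i$-measure at most $\mu_i(\cC_i)$.
\end{Lem}

\begin{proof}
Fix $l\neq i$ and $0<\eta<1$. In each gap that meets $\cC_l$, move a fraction $1-\eta$ of the mass of $\mu_i$ uniformly onto the intersection of the gap with $\cC_l$. The density stays positive, and the distribution function does not change at the ends of the gaps. So the witness matrix and all the answers are unchanged, and the output must still be super envy-free. Letting $\eta$ tend to $0$, we find that the gaps meeting $\cC_l$ have total $\mu_i$-measure at most $1/n$.

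Add these inequalities for $l\neq i$. The sum is less than $1$. It counts every gap at least once, except those contained in $\cC_i$ up to a null set, and it counts every mixed gap at least twice. If $a$ is the measure of the mixed gaps, we get $1-\mu_i(\cC_i)+a\leq1$.
\end{proof}

We can now finish the proof of Proposition~\ref{prop:random}. Fix $i$ and consider the sets $W_j\cap\cC_l$ such that $(j,l)$ is thick, $l\neq i$ and $X_{ij}\geq\alpha$. By Lemma~\ref{lem:thick} and (b), there are at least $(1-4\alpha)n^2-n$ of them. Each has $\mu_i$-measure $m_{ij}r_{jl}\geq\alpha\delta/(2n^2)$.

By Lemma~\ref{lem:mixed}, at most $2n^2\mu_i(\cC_i)/(\alpha\delta)$ of these sets meet only mixed gaps. Every other one meets a gap that is not mixed. Such a gap lies in a single witness interval, so it meets at most one of our sets. Hence
$$2q_i+n\geq(1-4\alpha)n^2-n-\frac{2n^2}{\alpha\delta}\,\mu_i(\cC_i).$$
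Summing over $i$ and using \eqref{eq:welfare}, we obtain, for $n$ large,
$$2\sum_iq_i\geq(1-4\alpha)n^3-2n^2-\frac{12\,n^2\ln n}{\alpha\delta}\geq(1-5\alpha)n^3.$$
This proves the second assertion. \qed

\section*{Conclusion}
For $n\geq3$ and $\sigma\leq n^{-c_0}$, the worst-case cost of super envy-free division under the promise $\sigma_n(\cM)\geq\sigma$ is $\Theta(n^3\log(1/\sigma))$. In the full independence model, the exponent of $n$ is exactly $3$ for protocols that never err. In that model we have found the sharp constant for step measures. For arbitrary measures inside the witness intervals, our two bounds still differ by a factor $\log n$, and we do not know which is closer to the truth. The worst case for $\sigma>n^{-c_0}$ also remains open. Finally, our lower bounds rely on the inequalities $\mu_i(\cC_l)\leq1/n$ and do not apply to ordinary envy-free division.

\end{document}
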